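# The Spectrum-Dependent Minimax Regret of Distributed Online Quadratic Learning over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents must track the minimizer of a sum of time-varying convex quadratic costs. The Hessians are fixed, and each is accessible through one matrix–vector product per round. Conjugate gradient methods are attractive here because they exploit the whole spectrum of the Hessian. We determine how much of this advantage any algorithm can keep on a network. Let $D$ be the diameter, let the minimizer travel a distance of order $k$, and let $n_j$ eigenvalues lie in $[s_{j-1},s_j]$ for $j=1,\dots,J$. Put $m_0=kD$ and $m_j=\min\{m_{j-1}\sqrt{s_j/s_{j-1}},\,m_{j-1}+n_j\}$. On every connected network, the minimax dynamic regret over $T$ rounds is $\min\{T,m_J\}$, up to logarithmic factors for each fixed $J$. The lower bound covers all randomized algorithms, with messages of unlimited size. It rests on a new bound on rounds of interaction that holds in dimension proportional to the total number of products.

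## 1. Introduction

In distributed online optimization, agents make decisions while their local costs change, and they communicate only with their neighbors. A standard example is estimation in a sensor network, where the observation matrices are fixed and the measurements vary [2]. Xu, Zhu, Shang, and Wu [1] proposed conjugate directions for this setting, motivated by the fast convergence and finite termination of the conjugate gradient (CG) method on quadratics. The $O(\sqrt T)$ bound they state has the same order as the bound for gradient descent. This leaves open whether the advantage of CG survives communication delay and a moving target.

Nearly optimal static regret is now known for general convex losses [3], and [4] treats decentralized regression by exchanging covariance statistics. For smooth strongly convex losses, dynamic regret is controlled by the path length of the minimizers [5], and the tracking error has been studied in terms of the condition number $\kappa$ [6]. These results do not describe the effect of the shape of the spectrum. For centralized problems, that effect is exploited through outlier estimates [7], randomized deflation and preconditioning [8–12], and subspace recycling [13].

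Existing lower bounds do not show what these techniques can achieve on a network. The bounds of order $\sqrt\kappa$ and $D\sqrt\kappa$ in [14, 15] assume that iterates lie in spans generated by the local functions, which excludes random probing. The bounds in [16, 17] allow randomization, but they count products and not rounds of interaction. The closest result we know is [18, Lemma A.9], which handles $s$ batches of $m$ queries in dimension of order $ms^2$. Dimension matters here because a hard instance has to fit inside the prescribed spectrum. A tight result requires dimension of order $ms$.

This paper makes two contributions. First, we prove a lower bound on rounds in that dimension, for convex local costs and with adaptive local computation between exchanges. Second, we use it to determine the minimax dynamic regret for every network and every histogram of eigenvalues. For example, if the eigenvalues are $1,\dots,d$ up to a factor of two and $kD\le d\le T$, the regret is $\sqrt{kDd}$ up to logarithms. Distributed CG with its condition-number guarantee gives $kD\sqrt d$.

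Section 2 gives the model and the known facts we use. Section 3 describes the algorithm, and Section 4 proves both bounds. Section 5 works out three examples, and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|x\|_A^2=x^TAx$.

**2.1. Distributed Online Optimization.** The agents form a connected undirected graph with vertex set $\mathcal V$ and diameter $D\ge1$. In round $t$, agent $i$ has the cost
$$f_{ti}(x)=\tfrac12x^TH_ix-r_{ti}^Tx,\qquad H_i\succeq0,\quad x\in\mathbb R^d .$$
Up to additive constants, this includes the sensor costs of [1, 2]. Put $A=\sum_iH_i\succ0$, $r_t=\sum_ir_{ti}$, $f_t=\sum_if_{ti}$, and $x_t^*=A^{-1}r_t$.

In each round, agent $i$ outputs $x_i(t)$, receives $r_{ti}$, and may compute one product $H_iv$. It then sends messages to its neighbors, which arrive at the end of the round. It has no other access to $H_i$. One product suffices to evaluate a local gradient.

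For an integer $k\ge1$, a sequence of costs is *admissible* if
$$\|x_t^*\|_A\le1\ \text{ for all }t,\qquad \sum_{t=2}^T\|x_t^*-x_{t-1}^*\|_A\le2(k-1).$$
The loss of a decision $x$ is $f_t(x)-f_t(x_t^*)=\frac12\|x-x_t^*\|_A^2$. For a class $\mathcal A$ of positive definite matrices, the minimax dynamic regret is
$$\mathcal R(\mathcal A)=\inf\ \sup\ \max_{i\in\mathcal V}\ \mathbb E\sum_{t=1}^T\tfrac12\|x_i(t)-x_t^*\|_A^2 .$$
The supremum is over local Hessians whose sum lies in $\mathcal A$ and over admissible sequences fixed in advance. The infimum is over all measurable randomized algorithms. They may know the graph, $\mathcal A$, $k$, and $T$, share randomness, and send arbitrary messages.

**2.2. Conjugate Gradient Method.** Preconditioned CG searches along the preconditioned residual, made conjugate to earlier directions. Its Chebyshev variant has fixed coefficients and is therefore linear, so it can be nested. We use two classical facts.

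**Lemma 1** (see [19]). *Let $S,M\succ0$, and let the spectrum of $MS$ lie in $[a,b]$ with $a>0$.*

*(i) For $0<\varepsilon\le1/2$, Chebyshev iteration applies a symmetric matrix $M'=\mathrm{Cheb}(S,M,[a,b],\varepsilon)$ with $(1-\varepsilon)S^{-1}\preceq M'\preceq S^{-1}$. It uses at most $C\sqrt{b/a}\,\log(1/\varepsilon)$ applications of $S$ and $M$.*

*(ii) For the system $Sx=r$, an exact line search along $M(r-Sx)$ multiplies the $S$-norm of the error by at most $(b-a)/(b+a)$.*

**2.3. Some Constructs and Assumptions.** A *histogram* consists of numbers $0<s_0\le\dots\le s_J$ and integers $n_1,\dots,n_J\ge0$ with sum $d\ge1$. The class $\mathcal A(s,n)$ contains the symmetric matrices whose eigenvalues can be split into $J$ groups, the $j$th having $n_j$ members in $[s_{j-1},s_j]$. Put $\rho_j=s_j/s_{j-1}$, $\kappa=s_J/s_0$, $\ell=\log(3Jd\kappa T)$, and
$$m_0=kD,\qquad m_j=\min\{m_{j-1}\sqrt{\rho_j},\ m_{j-1}+n_j\}.\tag{1}$$

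We use the following facts. A Gaussian matrix has independent standard real normal entries.

**(F1)** The eigenangles $\phi$ of a Haar unitary matrix of order $N$ form a determinantal process with a Hermitian projection kernel and uniform intensity [20]. Hence, for bounded real $f$, we have $\mathbb E\sum f(\phi)=\frac N{2\pi}\int f$ and $\operatorname{Var}\sum f(\phi)\le\mathbb E\sum f(\phi)^2$.

**(F2)** [8, Proposition 10.1, Theorems 10.5 and 10.6]. Let $F$ be square with singular values $\sigma_1\ge\dots\ge\sigma_n$. If $G$ is Gaussian with $p$ columns, then $\mathbb E\|FG\|\le\sqrt p\,\|F\|+\|F\|_F$. If $G$ has $2p$ columns, $4\le2p\le n$, and $\Pi$ projects onto $\operatorname{range}(FG)^\perp$, then
$$\mathbb E\|\Pi F\|_F\le C\Big(\sum_{i>p}\sigma_i^2\Big)^{1/2},\qquad \mathbb E\|\Pi F\|\le C\sigma_{p+1}+C\Big(\frac1p\sum_{i>p}\sigma_i^2\Big)^{1/2}.$$

**(F3)** A $4p\times p$ Gaussian matrix has $\sigma_{\min}\ge\sqrt p/2$ with probability at least $1-e^{-p/8}$ [21]. A $p\times p$ Gaussian matrix satisfies $\mathbb P(\|G^{-1}\|\ge t\sqrt p)\le2.35/t$ [22].

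## 3. Distributed Online Preconditioned Conjugate Gradient Algorithm

Fix a breadth-first spanning tree. The root can multiply a batch of $b$ vectors by $A$ in $O(b+D)$ rounds. It sends the vectors down one per round, each agent multiplies them by $H_i$, and the results are summed on the way up. Each edge carries $O(1)$ vectors per round.

Write $A_j=A+s_jI$. The root builds routines $M_J,\dots,M_0$ intended to satisfy
$$\tfrac12A_j^{-1}\preceq M_j\preceq A_j^{-1}.\tag{2}$$
Each bin is crossed in one of two ways, corresponding to the two terms in (1). Filtering makes every later solve more expensive. Deflating removes the eigenvalues of the bin once and for all. The ingredients are known: recursive shifted preconditioners [11], randomized subspace iteration [8], and the balancing formula [23].

**Algorithm 1 (D-OPCG).** All agents play $0$ until they receive a decision.

1. Set $M_J=I/(2s_J)$. For $j=J,\dots,1$, perform Step 2 if $m_j=m_{j-1}\sqrt{\rho_j}$, and Step 3 otherwise. Then go to Step 4.
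2. *Filter.* Set $M_{j-1}=\mathrm{Cheb}(A_{j-1},M_j,[1/(2\rho_j),1],1/2)$.
3. *Deflate.* Let $L=2+\lceil\log_2\rho_j\rceil$ and $p=\lceil C\ell\rceil$, and draw a $d\times n_j$ Gaussian matrix $\Omega$. Define
$$\widetilde M=\mathrm{Cheb}\Big(A_j,M_j,[\tfrac12,1],\tfrac1{4\kappa(L+1)^2}\Big),\qquad M'=\widetilde M+\frac{(s_j\widetilde M)^L}{s_{j-1}}.$$
Compute and store $Z=(M'A_{j-1})^p\Omega$ and $A_{j-1}Z$, using batches. With $Y=Z(Z^TA_{j-1}Z)^\dagger Z^T$, set
$$M''=Y+(I-YA_{j-1})M'(I-A_{j-1}Y),\qquad M_{j-1}=\mathrm{Cheb}\big(A_{j-1},M'',[\tfrac1{2L+2},8],\tfrac12\big).$$
4. *Track.* Start from $x=0$ and repeat the following phase. Collect $r_t$, where $t$ is the first round of the phase. Compute $z=M_0(r_t-Ax)$. Replace $x$ by the minimizer of $f_t$ over $\operatorname{span}\{x,z\}$, which amounts to exact line searches along two conjugate directions. Broadcast $x$, to be played throughout the next phase.

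Let $c_j$ be one plus the number of products with $A$ in one application of $M_j$. A phase can be given a fixed length $\tau\le CDc_0$.

## 4. Regret Bound Analysis

**Theorem 1.** *For every connected network of diameter $D\ge1$, every histogram, and all $k,T\ge1$,*
$$(CJ)^{-J}\min\{T,m_J\}\ \le\ \mathcal R(\mathcal A(s,n))\ \le\ (C\ell^3)^J\min\{T,m_J\}.$$
*The upper bound is attained by Algorithm 1 or by always playing $0$. It needs only that the spectrum lies in $[s_0,s_J]$, with at most $n_j$ eigenvalues in each open interval $(s_{j-1},s_j)$.*

Thus the network and the motion of the target enter only through the product $kD$. The case $k=1$ is a static problem, and there the proof also identifies $m_J$, up to the same factors, as the number of rounds needed to reach a fixed small error.

An arbitrary spectrum can be described by $J=\lceil\sqrt{\log\kappa}\rceil$ bins of equal ratio. If $dT\le\kappa^{O(1)}$, then both the bin ratio and the gap between the two bounds are $\kappa^{o(1)}$.

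We begin with two lemmas for the upper bound. The first is proved in Appendix A.

**Lemma 2.** *With probability at least $1-1/T$, inequality (2) holds for all $j$. The number $T_0$ of rounds spent before Step 4 satisfies $T_0+kDc_0\le(C\ell^3)^Jm_J$.*

**Lemma 3.** *The regret of Algorithm 1 is always at most $2T$. If (2) holds for $j=0$, it is at most $C(T_0+kDc_0)$.*

*Proof.* Let phase $p$ start in round $t_p$ and produce $x^p$. This vector is an $A$-orthogonal projection of $x_{t_p}^*$, so $\|x^p\|_A\le1$. Its loss in any round $t$ is therefore at most $\|x^p-x_t^*\|_A\le2$.

By (2), $A^{-1}/4\preceq M_0\preceq A^{-1}$. Put $e_p=\|x^p-x_{t_p}^*\|_A$. Lemma 1(ii) gives $e_1\le3/5$ and
$$e_p\le\tfrac35\big(e_{p-1}+\|x_{t_p}^*-x_{t_{p-1}}^*\|_A\big).$$
Hence $\sum_pe_p\le3k$. Each loss in phase $p+1$ is at most $e_p$ plus the path length during phases $p$ and $p+1$. The regret is thus at most $(T_0+\tau)/2+7k\tau$. □

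For the lower bound, let $U,V$ be independent Haar unitary matrices of order $N$. Let $\xi$ be an independent uniform unit vector in $\mathbb C^{2N}$. For $q>1$, put
$$W=\begin{pmatrix}0&U\\V&0\end{pmatrix},\qquad\gamma=\sqrt{1-1/q},\qquad\zeta=(I-\gamma W)^{-1}\xi .$$
Summing the series for $\zeta$ takes about $q$ alternations between $U$ and $V$. The next lemma shows that this many are necessary even when a constant fraction of both matrices can be read. It is a linear-algebraic analogue of pointer chasing [24]. Conditioning on a hidden random matrix follows [16, 17], and identity (4) below is familiar from the theory of contractions [25].

**Lemma 4.** *Let $\eta=10^{-3}$. Consider an adaptive randomized procedure that makes $b$ products with $U,U^*,V,V^*$ and outputs $y$. It is told $\xi$ after a fixed number of products. Its later products form $\nu\ge1$ runs of fixed lengths, each involving only $U,U^*$ or only $V,V^*$. Suppose that*
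$$b\le\eta N,\qquad\nu\le\eta q,\qquad q\le\eta N.$$
*Then $\mathbb P(\|\zeta\|^2>2q)\le6q/N$, and every event $\mathcal G$ of probability at least $1-\eta$ satisfies*
$$\mathbb E\big[\|y-\zeta\|^2\,1_{\mathcal G}\big]\ge q/2.$$

*Proof.* The hypotheses imply $\gamma^2\ge1/2$ and $N-b-2\ge N/2$. Let $\mathcal F_t$ be generated by the random seed, $\xi$, and the first $t$ answers. We usually omit $t$, and a superscript $+$ denotes the value after one more product.

*Step 1: the conditional resolvent.* We may assume that each query is a unit vector orthogonal to the subspace on which its answer is already known. Conditioning a Haar isometry on one value of itself or of its inverse leaves a Haar isometry between the orthogonal complements.

By induction, given $\mathcal F_t$ we have $W=K+H$. Here $K$ is a known partial isometry of rank $t$, and $H$ consists of two independent Haar isometries, one for $U$ and one for $V$. The domain and range projectors of $H$ are
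$$P=I-K^*K=P_U+P_V,\qquad Q=I-KK^*=Q_U+Q_V.$$
The conditional law of $H$ is invariant under multiplication by $e^{\mathrm i\theta}$. Averaging over $\theta$ gives $\mathbb E[W^j\mid\mathcal F_t]=K^j$ for $j\ge0$. Therefore
$$R:=(I-\gamma K)^{-1}=\mathbb E[(I-\gamma W)^{-1}\mid\mathcal F_t],\qquad X:=R\xi=\mathbb E[\zeta\mid\mathcal F_t].\tag{3}$$
These are martingales, and $R_0=I$. Direct multiplication gives
$$R+R^*-I=\frac{R^*R}q+\gamma^2R^*PR=\frac{RR^*}q+\gamma^2RQR^*.\tag{4}$$
For unit vectors $w\in\operatorname{range}Q$ and $v\in\operatorname{range}P$, we have $R^*w=w$ and $Rv=v$. Hence
$$\frac{\|Rw\|^2}q+\gamma^2\|PRw\|^2=1,\qquad\frac{\|R^*v\|^2}q+\gamma^2\|QR^*v\|^2=1.\tag{5}$$
Both $\Psi=\operatorname{tr}(R+R^*-I)/(2N)$ and $\xi^*(R+R^*-I)\xi$ are martingales of mean one. By (4), at every fixed time,
$$\gamma^2\|RQ\|_F^2\le2N\Psi,\qquad\gamma^2\,\mathbb E\|PX\|^2\le1.\tag{6}$$

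*Step 2: concentration.* Let $R_\infty=(I-\gamma W)^{-1}$ and
$$\Theta=R_\infty+R_\infty^*-I=R_\infty^*R_\infty/q.$$
Then $0\preceq\Theta\preceq4qI$. The eigenvalues of $W$ are $\pm e^{\mathrm i\phi/2}$, where $\phi$ runs over the eigenangles of the Haar matrix $UV$. Thus $\operatorname{tr}\Theta=\sum f(\phi)$ with $0\le f\le8q$, and this sum has mean $2N$. By (F1), $\operatorname{tr}\Theta/(2N)$ has variance at most $4q/N$. Doob's inequality gives
$$\mathbb P\big(\max_t\Psi_t>2\big)\le4q/N.$$

Given $W$, the variable $\|\zeta\|^2/q=\xi^*\Theta\xi$ has mean $\operatorname{tr}\Theta/(2N)$ and variance at most $\operatorname{tr}\Theta^2/(2N)^2$. Its overall mean is therefore one, and its variance is at most $6q/N$. This proves the first assertion and gives $\mathbb E\|\zeta\|^4\le2q^2$.

*Step 3: one product.* A product changes $K$ to $K+wv^*$, where $v\in\operatorname{range}P$ and $w\in\operatorname{range}Q$ are unit vectors. In a *forward* product, with $U$ or $V$, the vector $v$ is chosen and $w$ is uniform in $\operatorname{range}Q_U$ or $\operatorname{range}Q_V$. In a *backward* product, with $U^*$ or $V^*$, the vector $w$ is chosen and $v$ is uniform in $\operatorname{range}P_U$ or $\operatorname{range}P_V$. The Sherman–Morrison formula gives
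$$X^+-X=\frac{\gamma Rw\,(v^*X)}{1-\gamma v^*Rw}.\tag{7}$$

Let $z$ be uniform on the unit sphere of $\mathbb C^m$, $m\ge3$, and let $\|a\|\le1$. We claim that
$$\mathbb E\frac{zz^*}{|1-a^*z|^2}\preceq\frac I{m-2}.\tag{8}$$
Averaging over the phase of $z$ replaces $|1-a^*z|^{-2}$ by $\sum_{j\ge0}|a^*z|^{2j}$. For a unit vector $e$, Hölder's inequality gives $\mathbb E|e^*z|^2|a^*z|^{2j}\le\mathbb E|z_1|^{2j+2}$. These bounds sum to $1/(m-2)$ because $|z_1|^2$ has law $\mathrm{Beta}(1,m-1)$. This proves (8).

By (5), inequality (8) applies to the random vector in (7), with $m-2\ge N/2$. Using (5) and (6), we obtain
$$\mathbb E[\|X^+-X\|^2\mid\mathcal F_t]\le\begin{cases}4\Psi\,|v^*X|^2&\text{for a forward product},\\(2q/N)\,\gamma^2\|PX\|^2&\text{for a backward product}.\end{cases}\tag{9}$$

*Step 4: one run.* We show that, however long a run is,
$$\sum_{\text{forward products in the run}}\mathbb E|v^*X|^2\le6.\tag{10}$$
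Suppose that the run involves $U$; the other case is symmetric. Put $\varphi=\|P_UX\|^2$.

The projectors $P_U$ and $Q_U$ act on different halves of $\mathbb C^{2N}$. Hence $\gamma P_URQ_U=\gamma P_U(R-I)Q_U$, which has rank at most $b$. It is a contraction by (5), so its squared Frobenius norm is at most $b$.

In a forward product, $P_U^+=P_U-vv^*$ is determined before the answer. Since $X$ is a martingale, (7) and (8) give
$$\mathbb E[\varphi^+\mid\mathcal F_t]\le\varphi-|v^*X|^2+\frac{2b}N|v^*X|^2\le\varphi-\tfrac12|v^*X|^2.$$
In a backward product, $\varphi^+\le\|P_UX^+\|^2$ and $\gamma\|PRw\|\le1$. Thus
$$\mathbb E[\varphi^+\mid\mathcal F_t]\le\varphi+\frac2N\|PX\|^2.$$
By (6), $\mathbb E\varphi\le\mathbb E\|PX\|^2\le2$ at every time. Summing over the run bounds the left side of (10) by $2(2+4b/N)\le6$.

*Step 5: conclusion.* Let $\sigma$ be the first time at which $\Psi>2$, or $b$ if there is none. We add up the increments (9) before $\sigma$.

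- Each backward product contributes at most $2q/N$, by (6).
- For a forward product made before $\xi$ is revealed, $v$ and $R$ are independent of $\xi$. Then $\mathbb E|v^*X|^2=\mathbb E\|R^*v\|^2/(2N)\le q/(2N)$, so the product contributes at most $4q/N$.
- The forward products of each later run contribute at most $48$ in total, by (10).

Orthogonality of martingale increments gives
$$\mathbb E\|X_\sigma\|^2\le1+4qb/N+48\nu\le53\eta q.$$

If $\Psi$ never exceeds $2$, let $\hat y$ be the projection of $y$ onto the ball of radius $\sqrt{2q}$. Otherwise let $\hat y=0$. Then $\hat y$ is $\mathcal F_\sigma$-measurable, so (3) yields
$$\mathbb E\|\hat y-\zeta\|^2\ge\mathbb E\|\zeta\|^2-\mathbb E\|X_\sigma\|^2\ge(1-53\eta)q.$$
On the event $\mathcal G\cap\{\max_t\Psi_t\le2\}\cap\{\|\zeta\|^2\le2q\}$ we have $\|\hat y-\zeta\|\le\|y-\zeta\|$. The complement of this event has probability at most $11\eta$. By Cauchy–Schwarz, it contributes at most $(44\eta+2\sqrt{22\eta})q$ to the expectation. Since $97\eta+2\sqrt{22\eta}<1/2$, the lemma follows. □

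We now place $U$ and $V$ at opposite ends of the network, as is done with other matrices in [14, 15]. Fix an integer $q\ge8000$ and set
$$\beta=10^6kD,\qquad n=\beta q,\qquad N=n/4,\qquad B=I-\gamma W^*.$$
Let $\bar A$ be $B^*B$, regarded as a real symmetric matrix on $\mathbb R^n=\mathbb C^{2N}$. Its eigenvalues are $a_1\le\dots\le a_n\le4$.

**Lemma 5.** *(i) Every nonempty class satisfies $\mathcal R(\mathcal A)\ge\frac12\min\{T,kD\}$.*

*(ii) With probability at least $1-32/\beta$,*
$$c\,(\beta+i)^2/n^2\le a_i\le C\,(\beta+i)^2/n^2\qquad(1\le i\le n).\tag{11}$$

*(iii) Let $S\succ0$ be random and independent of $U,V$, and let $\Lambda$ be a fixed, possibly empty, positive definite matrix. If $S^{-1/2}\bar AS^{-1/2}\oplus\Lambda$ belongs to $\mathcal A$ with probability at least $1-\eta/2$, then $\mathcal R(\mathcal A)\ge c\min\{T,kDq\}$.*

*Proof.* Choose two agents at distance $D$ and call them $1$ and $2$.

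(i) Give agent $1$ the whole cost. Fix $x$ with $\|x\|_A=1$. In each of $k$ blocks of $D$ rounds, let the minimizer be $\pm x$ with a fresh random sign, and keep it constant afterwards. The decisions of agent $2$ during a block are independent of that block's sign. Its expected loss is therefore at least $1/2$ in each of these rounds.

(ii) The eigenvalues of $\bar A$, each counted twice, are
$$|1-\gamma e^{\mathrm i\theta}|^2=(1-\gamma)^2+4\gamma\sin^2(\theta/2)\asymp(1/q+|\theta|)^2,$$
where $\theta\in(-\pi,\pi]$ runs over the eigenangles of $W$. Half of these angles are $\phi/2$, and the others have modulus at least $\pi/2$.

For $1\le2^l\le q$, the number of angles with $|\phi|\le2^l\pi/q$ has mean $2^l\beta/4$. By (F1) and Chebyshev's inequality, all these counts lie between $1/2$ and $3/2$ times their means, except with probability $\sum_l16/(2^l\beta)\le32/\beta$. On this event, the $i$th smallest value of $1/q+|\theta|$ is of order $1/q+i/n$. This proves (11).

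(iii) First take $S=I$ and no block $\Lambda$. The block rows of $B$ are $B_2=(I,-\gamma V^*)$ and $B_1=(-\gamma U^*,I)$. Set $H_1=B_1^*B_1$ and $H_2=B_2^*B_2$, and let all other local Hessians vanish. A product with $H_1$ takes one product with each of $U^*$ and $U$. The same holds for $H_2$ and $V$.

Divide time into epochs of $D$ rounds, and group these into $k$ blocks of $h=\lfloor\eta q/2\rfloor-1\ge\eta q/4$ epochs. In block $j$, give agent $1$ the linear term $\xi_j/\sqrt{2q}$, where the $\xi_j$ are independent copies of $\xi$. All other linear terms vanish, and the last cost is kept after block $k$. In block $j$ we have $Bx_t^*=\zeta_j/\sqrt{2q}$, so the loss of $x$ is
$$\frac1{4q}\big\|\sqrt{2q}\,Bx-\zeta_j\big\|^2.\tag{12}$$

Fix an agent $i$ and a round $t\le T$ in block $j$. An answer obtained by agent $1$ cannot affect a query of agent $2$ in the same epoch, and conversely. Each epoch can therefore be simulated by a run for $U$ followed by a run for $V$. We pad with dummy products where necessary. Two more runs, of one product each, compute $y=\sqrt{2q}\,Bx_i(t)$.

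This simulation needs $\xi_j$ only from the start of block $j$, and the earlier $\xi$'s count as part of its seed. Its parameters satisfy
$$\nu\le2h+2\le\eta q,\qquad b\le4khD+2\le\eta N,\qquad q/N=4/\beta\le\eta.$$

Let $\mathcal G$ be the event that the Hessian lies in $\mathcal A$ and $\|\zeta_j\|^2\le2q$ for all $j$. On $\mathcal G$ the instance is admissible, and $\mathbb P(\mathcal G^c)\le\eta/2+24k/\beta\le\eta$. By Lemma 4 and (12), the expected loss restricted to $\mathcal G$ is at least $1/8$. Summing over $t$ shows that some admissible instance has expected regret at least $\min\{T,khD\}/8$.

For general $S$, replace $H_i$ by $S^{-1/2}H_iS^{-1/2}$ and $r_{ti}$ by $S^{-1/2}r_{ti}$. This change of variables preserves convexity, losses, and admissibility, and $S$ can be included in the seed. Finally, give the block $\Lambda$ to agent $1$ with zero linear term. It is known to the simulation and can only increase the loss. □

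It remains to choose $S$ so that the spectrum falls into the prescribed bins. The choice must not depend on $\bar A$. Appendix B proves the following.

**Lemma 6.** *Let $1\le u\le J$ and $\Gamma\ge CJ$, with $C$ large enough. Let $d_0=\beta$, $d_l=g_ld_{l-1}$ with integers $g_l\ge4$, and $d_u=n$. Let $0<y_1<z_1\le y_2<\dots\le y_u<z_u$ satisfy $z_l/y_l\ge(\Gamma g_l)^2$. There is a random $S\succ0$, whose law depends only on these numbers, with the following property.*

*For each fixed $\bar A$ satisfying (11), with probability at least $1-\eta/4$, the matrix $S^{-1/2}\bar AS^{-1/2}$ has its $d_1$ smallest eigenvalues in $[y_1,z_1]$, the next $d_2-d_1$ in $[y_2,z_2]$, and so on.*

*Proof of Theorem 1.* Lemmas 2 and 3 bound the expected regret of Algorithm 1 by $(C\ell^3)^Jm_J$. Playing $0$ gives regret at most $T/2$. This proves the upper bound.

For the lower bound, take $\Gamma=CJ\ge2\cdot10^6$ as in Lemma 6. Let $j_1<\dots<j_u$ be the indices with $m_j/m_{j-1}\ge8000\Gamma$. If there are none, then $m_J\le(8000\Gamma)^JkD$, and Lemma 5(i) suffices.

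Otherwise, put
$$g_l=\Big\lfloor\frac{m_{j_l}}{\Gamma m_{j_l-1}}\Big\rfloor,\qquad q=\prod_{l=1}^ug_l\ge8000,$$
and let $[y_l,z_l]$ be bin $j_l$. By (1), $z_l/y_l\ge(\Gamma g_l)^2$. Also by (1),
$$n_{j_l}\ge m_{j_l}/2\ge\tfrac12\Gamma kD\,g_1\cdots g_l\ge d_l.$$
Thus each selected bin has room for the eigenvalues that Lemma 6 places in it. Fill the remaining places of the histogram with a fixed diagonal matrix $\Lambda$.

The resulting Hessian belongs to $\mathcal A(s,n)$ with probability at least $1-32/\beta-\eta/4\ge1-\eta/2$. Lemma 5(iii) gives $\mathcal R\ge c\min\{T,kDq\}$. Since $m_J\le(8000\Gamma)^JkDq$, the proof is complete. □

## 5. Examples

Here $\widetilde\Theta$ hides a fixed power of $\log(3dT)$, which is needed only in the upper bounds.

**Corollary 1** (condition number). *For $d\times d$ Hessians with spectrum in $[1,\kappa]$,*
$$\mathcal R=\Theta\big(\min\{T,\ kD\sqrt\kappa,\ kD+d\}\big).$$

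*Proof.* The lower bound is Theorem 1 with $J=1$. Filtering gives $T_0=0$ and $c_0\le C\sqrt\kappa$. Alternatively, one batch of $d$ products reveals $A$, giving $T_0\le C(d+D)$ and $c_0=1$. Apply Lemma 3 in each case. □

**Corollary 2** (regularized estimation). *Let $kD\le\omega\le d$. For Hessians with $A\succeq I$ and $\operatorname{tr}(A-I)\le\omega$,*
$$\mathcal R=\widetilde\Theta\big(\min\{T,\ (kD)^{2/3}\omega^{1/3}\}\big).$$

*Proof.* Put $L=(\omega/kD)^{2/3}$. At most $\omega/L$ eigenvalues exceed $1+L$. The edges $1,1+L,1+\omega$ therefore give $m_2\le kD\sqrt{1+L}+\omega/L$, which proves the upper bound. Conversely, the class contains the histogram with edges $1,1,1+L$ and $n_2=\lfloor\omega/L\rfloor$. For this histogram, $m_2\ge(kD)^{2/3}\omega^{1/3}$. □

For one centralized problem, the cube-root dependence on the trace is known [12]. The factor $(kD)^{2/3}$ is the price of delay and motion.

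**Corollary 3** (power laws). *Let $0<\alpha\le2$ and $kD\le d$. For Hessians whose increasingly ordered eigenvalues satisfy $i^\alpha/2\le\lambda_i\le2i^\alpha$,*
$$\mathcal R=\widetilde\Theta\big(\min\{T,\ (kD)^{1-\alpha/2}d^{\alpha/2}\}\big).$$

*Proof.* For the upper bound, use the edges $1/2$, $(kD)^\alpha/2$, and $2d^\alpha$. Then $m_1\le2kD$ and $m_2\le4kD(d/kD)^{\alpha/2}$.

For the lower bound, take $q=\lfloor c(d/\beta)^{\alpha/2}\rfloor$ with $c$ small. If $q<8000$, use Lemma 5(i). Otherwise $n\le d/4$. Since $(\beta+i)^2\ge\beta^{2-\alpha}i^\alpha$, inequality (11) places the $i$th eigenvalue of $d^\alpha\bar A/4$ in $[(4i)^\alpha,d^\alpha]$.

Append $\Lambda=\operatorname{diag}(1^\alpha,\dots,(d-n)^\alpha)$. The combined matrix has at most $\frac54x^{1/\alpha}$ eigenvalues in $[0,x]$, so $\lambda_i\ge(4i/5)^\alpha$. Also $\lambda_i\le i^\alpha$ for $i\le d-n$, and $\lambda_i\le d^\alpha\le(4i/3)^\alpha$ for larger $i$. The matrix lies in the class, and Lemma 5(iii) applies. □

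## 6. Conclusion

We determined the minimax dynamic regret of distributed online quadratic learning from the diameter of the network, the path length, and a histogram of the spectrum. The spectral advantage of conjugate directions does survive on a network, and it can make the regret sublinear in both diameter and path length. Recursion (1) also marks the limit of this advantage for all randomized algorithms.

The results concern unconstrained quadratics with fixed Hessians. The algorithm assumes exact arithmetic, a known histogram, and storage of the deflation vectors at the root. The gap between the bounds is polylogarithmic for fixed $J$ but grows with $J$. Closing it for each individual spectrum remains open.

## Appendix

### A. Proof of Lemma 2

Inequality (2) holds for $j=J$, and $c_J=1$. Assume (2) for some $j\ge1$.

In a filtering step, the spectrum of $M_jA_{j-1}$ lies in $[1/(2\rho_j),1]$. Lemma 1 gives (2) for $j-1$, with $c_{j-1}\le C\sqrt{\rho_j}\,c_j$. No rounds are spent.

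In a deflation step, write $x=s_{j-1}$, $y=s_j$, and $E=A_{j-1}^{1/2}M'A_{j-1}^{1/2}$. If $\widetilde M$ were exactly $A_j^{-1}$, the eigenvalues of $E$ would be
$$g(\lambda)=\frac{\lambda+x}{\lambda+y}+\frac{\lambda+x}x\Big(\frac y{\lambda+y}\Big)^L,\qquad\lambda\in\operatorname{spec}A.$$
We have $g\le3$ for $\lambda\le x$. We have $g\le2$ for $\lambda\ge y$, because $2^{L-1}\ge y/x$. Moreover, $g\ge1/(L+1)$ everywhere: use the second term if $\lambda\le y/L$ and the first term otherwise.

Put $\varepsilon=1/(4\kappa(L+1)^2)$. The matrices $y\widetilde M$ and $yA_j^{-1}$ are contractions at distance at most $\varepsilon$, so their $L$th powers differ by at most $L\varepsilon$. The resulting error in $E$ is at most $2\kappa(L+1)\varepsilon=1/(2L+2)$. Hence $E\succeq I/(2L+2)$, and at most $n_j$ eigenvalues of $E$ exceed $4$.

In an eigenbasis, write $E=E_1\oplus E_2$, where $E_1$ holds the $n_j$ largest eigenvalues. Split the rows of $A_{j-1}^{1/2}\Omega$ accordingly into $\Omega_1$ and $\Omega_2$. The square matrix $\Omega_1$ has independent centered normal columns with covariance at least $\lambda_{\min}(A_{j-1})I$. By (F3) and Markov's inequality for $\|\Omega\|_F$, with probability at least $1-1/(JT)$,
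$$1+\|\Omega_2\Omega_1^{-1}\|\le\sqrt\kappa\,(CdJT)^2\le2^p.$$

Let $\Pi$ project onto the range of $A_{j-1}^{1/2}Z=E^pA_{j-1}^{1/2}\Omega$. A unit vector $v=(v_1,v_2)$ with $\Pi v=0$ satisfies $E_1^pv_1=-(\Omega_2\Omega_1^{-1})^TE_2^pv_2$. By Jensen's inequality,
$$(v^TEv)^p\le\|E^pv\|\le4^p\big(1+\|\Omega_2\Omega_1^{-1}\|\big)\le8^p.$$
Therefore
$$A_{j-1}^{1/2}M''A_{j-1}^{1/2}=\Pi+(I-\Pi)E(I-\Pi)$$
has spectrum in $[1/(2L+2),8]$. This is also true when $n_j=0$. Lemma 1 now gives (2) for $j-1$.

Applying $\widetilde M$ costs at most $C\ell c_j$ products. Applying $M'$ or $M''$ costs at most $C\ell^2c_j$, so $c_{j-1}\le C\ell^3c_j$. Computing $Z$ and $A_{j-1}Z$ takes at most $C\ell^3c_j$ batches, each lasting $O(n_j+D)$ rounds.

Let $\tau_j$ be the number of rounds spent at level $j$. Since $D\le m_{j-1}$, both kinds of step satisfy
$$\tau_j+m_{j-1}c_{j-1}\le C\ell^3m_jc_j.$$
Iterating this inequality gives the cost bound. A union bound over the levels gives the probability bound. □

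### B. Proof of Lemma 6

Let $G$ be an $n\times n$ Gaussian matrix. For $l<u$, let $G_l$ consist of its first $d_l$ columns, and put $G_u=\sqrt n\,I$. Define
$$S=\sum_{l=1}^uw_lG_lG_l^T,\qquad w_l=\frac{C_1d_l}{n^2z_l},$$
where $C_1$ is a large absolute constant. Put $F=\bar A^{-1/2}$. By (11), its singular values satisfy $\sigma_i\asymp n/(\beta+i)$. The eigenvalues $\mu_1\le\dots\le\mu_n$ of $S^{-1/2}\bar AS^{-1/2}$ are the reciprocals of those of $FSF$.

*Upper endpoints.* For $l<u$, restrict $F$ to its top $4d_l$ singular directions. By (F3), with probability at least $1-e^{-d_l/8}$,
$$\sigma_{\min}(FG_l)\ge\sigma_{4d_l}\sqrt{d_l}/2\ge cn/\sqrt{d_l}.$$
The final bound also holds for $l=u$, deterministically. Since $FSF\succeq w_lFG_lG_l^TF$, a large enough $C_1$ gives $\mu_{d_l}\le z_l$ for all $l$. The failure probabilities sum to less than $\eta/8$.

*Lower endpoints.* Put $\Pi_1=I$. For $l\ge2$, let $\Pi_l$ project onto $\operatorname{range}(FG_{l-1})^\perp$. Then
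$$\mathbb E\|\Pi_lF\|\le Cn/d_{l-1},\qquad\mathbb E\|\Pi_lF\|_F\le Cn/\sqrt{d_{l-1}}.$$
For $l=1$ this follows directly from (11), and for $l\ge2$ it follows from (F2).

We have $\Pi_lFG_i=0$ for $i<l$. For $l\le i<u$, the columns of $G_i$ not used to define $\Pi_l$ are independent of it. The first part of (F2) therefore gives
$$\mathbb E\|\Pi_lFG_i\|\le Cn\sqrt{d_i}/d_{l-1},$$
and the same bound is immediate for $i=u$.

The assumptions on the intervals imply $\sqrt{z_i/y_l}\ge\Gamma^{i-l+1}d_i/d_{l-1}$ for $i\ge l$. Hence
$$\mathbb E\|\Pi_lFSF\Pi_l\|^{1/2}\le\sum_{i\ge l}\sqrt{w_i}\,\mathbb E\|\Pi_lFG_i\|\le\frac C{\sqrt{y_l}}\sum_{i\ge l}\Gamma^{-(i-l+1)}\le\frac{2C}{\Gamma\sqrt{y_l}}.$$
By Markov's inequality, $\|\Pi_lFSF\Pi_l\|\le1/y_l$ for all $l$, except with probability $2CJ/\Gamma\le\eta/8$. The min–max principle then gives $\mu_1\ge y_1$ and $\mu_{d_{l-1}+1}\ge y_l$ for $l\ge2$. □
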